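# Sampling Noise Stabilizes Momentum-Free IVON on Quadratics at Every Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Improved Variational Online Newton method (IVON) learns the mean and the variances of a Gaussian posterior together. Ghosh et al. (2025) observed that its preconditioned sharpness lies below the Edge of Stability $2/\rho$, and they left its stability threshold open. We answer this question for IVON without momentum or separate weight decay, on every positive definite quadratic and for every finite number of samples. First, for any Hessian averaging rate $\beta\le 1/2$, no learning rate $\rho$ makes it diverge: the time-averaged laws of the iterates are tight. The noise-free update, in contrast, diverges above an explicit value $\rho_c$. We then cap the variances at an arbitrarily large level and let $\beta\to0$. Below $\rho_c$, the long-run variances converge to the optimal ones. Above $\rho_c$, they remain random, and except at finitely many learning rates the limiting preconditioned sharpness is almost surely strictly below $2/\rho$. Near regular points of the edge, the gap obeys a square-root law.

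## 1 Introduction

IVON has made variational learning competitive with Adam on large networks (Shen et al., 2024). It uses one vector both as the posterior precision and as the preconditioner, and it estimates this vector from sampled gradients. The mean and the covariance are therefore coupled, and the coupling is noisy.

Ghosh et al. (2025) began the study of variational learning at the Edge of Stability (EoS). They proved a sufficient condition for one-step descent on a quadratic when the covariance is fixed. For IVON, they found experimentally that the preconditioned sharpness stays below the value $2/\rho$ at which Adam hovers. They conjectured that sampling in the gradient and curvature estimates is the cause, and asked for the exact threshold of the coupled dynamics. To our knowledge, later work gives descent conditions or convergence guarantees in the stable regime, and does not describe what happens beyond it (Appendix A).

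We analyze the coupled dynamics on positive definite quadratics of any dimension, without momentum or separate weight decay. There are three results.

1. **There is no divergence threshold** (Theorem 3.1). For $\beta\le1/2$, the iterates are bounded in probability on average at every learning rate. This fails when sample averages are replaced by expectations.
2. **There is an exact threshold for learning the correct variances** (Theorem 3.3). With a variance cap and $\beta\to0$, IVON learns them below $\rho_c$ and fails to above $\rho_c$. Outside finitely many learning rates, it does not hover at the edge. It stays a random, nonvanishing distance below it.
3. **The gap obeys a square-root law** (Theorem 3.4). In the same limit, near regular points of the edge, the fraction of time with gap at most $\varepsilon$ is $(C+o(1))\sqrt\varepsilon$. The constant is positive somewhere if the top eigenvalue is simple along the edge.

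## 2 Variational Online Newton on a Quadratic

Let $\ell(\theta)=\frac12\theta^\top Q\theta$, where $Q\in\mathbb R^{d\times d}$ is positive definite. Operations on vectors are elementwise. The posterior is $\mathcal N(m,\tau\operatorname{diag}(h)^{-1})$, with temperature $\tau>0$. The variational objective is the expected loss minus $\tau$ times the entropy. It is minimized at $m=0$ and $h=h^*$, where $h_i^*=Q_{ii}$.

At each step IVON draws $N$ independent vectors $\epsilon_n\sim\mathcal N(0,I)$ and forms
$$
\theta_n=m+\sqrt{\tau/h}\,\epsilon_n,\qquad \hat g=\frac1N\sum_n\nabla\ell(\theta_n),\qquad \hat h=\frac1N\sum_n\nabla\ell(\theta_n)\,\frac{\theta_n-m}{\tau/h}.
$$
It then updates
$$
h^+=\max\Big\{\delta,\ (1-\beta)h+\beta\hat h+\frac{\beta^2}{2}\frac{(\hat h-h)^2}{h}\Big\},\qquad m^+=m-\rho\,\frac{\hat g}{h^+}. \tag{1}
$$
For $\delta=0$, this is Algorithm 1 of Shen et al. (2024) with momentum and weight decay set to zero and $\beta=1-\beta_2$. The quadratic term, due to Lin et al. (2020), keeps $h$ positive. A value $\delta>0$ is our addition and caps the variances at $\tau/\delta$.

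Throughout, $0<\beta\le\frac12$, and the initial state is deterministic with $h_0>0$ and $h_0\ge\delta$. In practice $\beta$ is very small; Shen et al. suggest values such as $5\cdot10^{-5}$.

### 2.1 Edge of Stability with Exact Expectations

The preconditioned sharpness $\lambda(h)$ is the largest eigenvalue of $\operatorname{diag}(h)^{-1}Q$ (Cohen et al., 2022). Let $\Lambda$ be the spectrum of $\operatorname{diag}(h^*)^{-1}Q$, and put
$$
\rho_c=2/\lambda(h^*)\in[2/d,\,2].
$$

**Lemma 2.1.** *Replace $\hat g$ and $\hat h$ in (1) by their expectations, and take $\delta=0$ and $h_0=h^*$. Then $m_t\to0$ if $\rho<\rho_c$. If $\rho>\rho_c$, then $|m_t|$ grows exponentially for almost every $m_0$.*

Indeed, the expectations are $Qm$ and $h^*$. Hence $h_t=h^*$ and $m_t=(I-\rho\operatorname{diag}(h^*)^{-1}Q)^t m_0$.

## 3 Stability Threshold for IVON

With finitely many samples, this divergence disappears.

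**Theorem 3.1.** *Consider (1) on a positive definite quadratic, with any $\rho>0$, $N<\infty$, $\tau>0$, $\delta\ge0$ and $\beta\in(0,\frac12]$. From every initial state, the laws*
$$
\frac1n\sum_{t<n}\operatorname{Law}(m_t,h_t),\qquad n\ge1,
$$
*are tight on $\mathbb R^d\times(0,\infty)^d$, and their limit points are stationary. In particular, $\mathbb P(|m_t|\to\infty)=0$.*

The proof is in Appendix B. We call these limit points *long-run laws*. The theorem needs no variance cap. It also implies that, at low temperature, a nondegenerate minimum of a general loss cannot be too sharp for IVON.

**Corollary 3.2.** *Run (1) on a $C^2$ loss from $m_0=\theta^*$, a local minimum with positive definite Hessian. Fix $\rho,N,\delta,\beta,h_0$. For every $\varepsilon>0$ there is $M$ such that, for all $n$,*
$$
\limsup_{\tau\to0}\frac1n\sum_{t<n}\mathbb P\big(|m_t-\theta^*|\ge M\sqrt\tau\big)\le\varepsilon .
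$$

*Proof.* The rescaled gradient $w\mapsto\tau^{-1/2}\nabla\ell(\theta^*+\sqrt\tau w)$ converges locally uniformly to a linear map. So for each $t$, the pair $((m_t-\theta^*)/\sqrt\tau,h_t)$ converges almost surely to the quadratic chain at temperature one. Apply Theorem 3.1. ∎

Next we ask what IVON learns. Fix $Q,\rho,N,\tau$ and a value $\delta$, as small as we like, with
$$
0<\delta<\tfrac\rho2\min_iQ_{ii}. \tag{2}
$$
The cap is then inactive on the stable set $\{\rho\lambda\le2\}$, because $h_i\ge\rho Q_{ii}/2$ there. A *slow limit* is a weak limit of the $h$-marginals of long-run laws along a sequence $\beta\to0$.

**Theorem 3.3.** *Consider (1) on a positive definite quadratic, under (2). The $h$-marginals of all long-run laws are tight, uniformly in $\beta$. Every slow limit $\pi_0$ has the following properties.*

1. *$\pi_0(\lambda>2/\rho)=0$, and $\pi_0(\lambda=l)=0$ for every $l\notin\Lambda$.*
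2. *If $\rho<\rho_c$, then $\pi_0$ is the point mass at $h^*$.*
3. *If $\rho>\rho_c$, then $\pi_0$ has no atoms and its support does not contain $h^*$. If also $2/\rho\notin\Lambda$, then $\pi_0(\lambda<2/\rho)=1$.*

The proof is in Appendix C and makes no assumption on eigenvalue multiplicities. By tightness and the portmanteau theorem, whenever $2/\rho\notin\Lambda$ we obtain
$$
\lim_{\varepsilon\to0}\ \limsup_{\beta\to0}\ \sup_{m_0,h_0}\ \limsup_{n\to\infty}\ \frac1n\sum_{t<n}\mathbb P\big(\rho\lambda(h_t)\ge2-\varepsilon\big)=0 .
$$
Part 1 also rules out a lowered edge. In the limit, the sharpness cannot concentrate at any value outside $\Lambda$, and $\Lambda$ depends on none of $\rho$, $N$ and $\tau$.

We now describe the gap $G=2-\rho\lambda$. Call a point $h$ of the edge $\{G=0\}$ *regular* if the top eigenvalue is simple there and $(h^*-h)\cdot\nabla\lambda(h)>0$. The second condition says that relaxation towards $h^*$ raises the sharpness.

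**Theorem 3.4.** *In the setting of Theorem 3.3, let $\rho>\rho_c$ and $2/\rho\notin\Lambda$. Let $\chi\ge0$ be smooth, with compact support that meets the edge only at regular points. Then there is $C_\chi\ge0$ such that*
$$
\int\chi\,1_{\{G\le\varepsilon\}}\,d\pi_0=(C_\chi+o(1))\sqrt\varepsilon\qquad(\varepsilon\to0).
$$
*If the top eigenvalue is simple on the whole edge, then $C_\chi>0$ for some such $\chi$.*

The proof is in Appendix D. By the Perron–Frobenius theorem, the last hypothesis holds when all entries of $Q$ are positive. For $d=1$ and $\rho>2$, the theorem gives $\pi_0(G\le\varepsilon)\sim C\sqrt\varepsilon$ with $C>0$.

### 3.1 Nature of Stability in IVON

The following heuristic explains the results; the proofs do not rely on it. The estimate $\hat h$ contains a centered error proportional to the gradient at the mean. When the loss spikes, this error grows, and $\log h$ performs an almost unbiased random walk. The walk stops only after it has spent long enough in the stable set to extinguish the spike.

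Let $\gamma=-G$, and let $v$ be the suitably scaled loss. Near the edge, one step changes $v$ by about $2\gamma v$, and changes $\gamma$ by a centered amount with variance proportional to $v$. On a clock running at speed $v$, the variable $\gamma$ is a Brownian motion and $v$ is twice its integral. When such an integral returns to zero, the size of the Brownian motion has a tail of index $1/2$ (McKean, 1963). Rare deep spikes, each followed by a slow recovery, therefore account for almost all of the time.

### 3.2 Comparison with Adaptive Methods and SGD

RMSProp can also stabilize itself on a quadratic. There, squared gradients push the preconditioner up systematically, and continuous-time models place it at the edge (Cohen et al., 2025; Regis and Chewi, 2026). In IVON, the drift of $\log h$ has no corresponding term at leading order.

For SGD, Liao et al. (2026) derive a sharpness gap under closure assumptions. That gap is proportional to the noise variance and requires third derivatives of the loss. The gap in Theorem 3.3 occurs on a quadratic, and it survives as the weight $\beta$ of each noisy estimate tends to zero.

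## 4 Conclusion and Discussion

On a quadratic, momentum-free IVON does not reveal an excessive learning rate by diverging. In the capped, slowly averaged regime, it instead returns variances that are suboptimal and keep fluctuating, while its sharpness appears safely stable. This establishes the noise mechanism conjectured by Ghosh et al. (2025) in the quadratic model.

We have not removed the cap from Theorems 3.3 and 3.4, proved uniqueness of the slow limit, or treated momentum. The temperature scales out on a quadratic, so the temperature dependence observed in deep networks lies outside this model.

# Supplementary Material

## A Related Works

**Variational Learning.** IVON builds on Khan et al. (2018) and Lin et al. (2020). Convergence of natural-gradient variational inference is known for conjugate models (Wu and Gardner, 2024), square-root parameterizations (Kumar et al., 2025) and projected methods (Sun et al., 2025; Guilmeau et al., 2026). Lai and Chen (2026) treat full covariances with step sizes limited by a condition number.

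**Edge of Stability.** Cohen et al. (2021, 2022) documented the phenomenon, and Damian et al. (2023) explained it through cubic terms of the loss. Marusic et al. (2026) extend the descent conditions of Ghosh et al. to a covariance factor trained by ordinary gradient steps, without an entropy term.

**Tools.** The exponent $1/2$ for integrated Brownian motion is due to McKean (1963), and the function $H$ in Appendix D is a classical Green function of that process. Lemma C.3 is in the spirit of the basic adjoint relationship of Harrison and Williams (1987).

## B Proof of Theorem 3.1

Put
$$
z=\frac{\beta m}{\sqrt{N\tau}},\quad g=Qz,\quad \sigma=h^{-1/2},\quad a=\sigma g,\quad y=\log h,\quad A=\operatorname{diag}(\sigma)Q\operatorname{diag}(\sigma).
$$
Let $\xi=N^{-1/2}\sum_n\epsilon_n\sim\mathcal N(0,I)$ and $\zeta=N^{-1}\sum_n\epsilon_n\,(A\epsilon_n)$. With $R(u)=1+u+u^2/2$, the update (1) becomes
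$$
\begin{gathered}
u=a\xi+\beta(\zeta-1),\qquad h^+=\max\{\delta,hR(u)\},\\
z^+=z-s,\qquad s=\rho\tilde g/h^+,\qquad \tilde g=g+\tfrac\beta NQ(\sigma\xi).
\end{gathered}\tag{3}
$$
We have $R\ge\frac12$, $|R'/R|\le1$ and $|R'/R-1|\le\min(2|u|,u^2)$. Hence
$$
|\log R(u)|\le|u|,\qquad|\log R(u)-u|\le\min(u^2,|u|^3/3).\tag{4}
$$

Write $\mathsf E$ for expectation over the noise of one step. Then $\mathsf E\zeta_i=Q_{ii}\sigma_i^2$ and $\|\zeta_i\|_{L^p}\le C_p\sigma_i|\sigma|$. Put $\Sigma=1+|\sigma|$ and $\bar R_i=\max(1,R(u_i))$, so that $h_i^+\le h_i\bar R_i$.

Define $\langle X\rangle=\limsup_n\frac1n\sum_{t<n}\mathbb EX_t$. If $U,X,Y\ge0$ and $\mathsf EU^+-U\le Y-X$, then $\langle X\rangle\le\langle Y\rangle$. Constants $c,C$ do not depend on the initial state. **When $\delta>0$, they do not depend on $\beta$ either.**

**Lemma B.1.** *For $k\ge0$ and $p\ge2$, we have $\langle\Sigma^k\rangle\le C$ and $\langle\Sigma^k|a|^p\rangle\le C\beta$.*

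*Proof.* **Step 1: fixed $\beta$.** The inequality of Carbery and Wright (2001) states that a nonzero polynomial $P$ of degree at most two in Gaussian variables satisfies $\mathbb P(|P|\le t\|P\|_{L^2})\le C\sqrt t$. The polynomial $1+u_i$ has mean $1-\beta+\beta Q_{ii}\sigma_i^2$ and variance at least $a_i^2$. Since $2R(u)=1+(1+u)^2$, it follows that
$$
\mathsf ER(u_i)^{-k}\le C_k(1+|a_i|+\beta\sigma_i^2)^{-1/2}\qquad(k\ge1).
$$
Thus $\mathsf E(\sigma_i^+)^{2k}\le C\beta^{-1/2}\sigma_i^{2k-1}$, and Young's inequality gives $\limsup_t\mathbb E\Sigma_t^k\le C$. When $\delta>0$, we simply have $\Sigma\le C$.

By (3), $|s|+|a^+|\le C\Sigma^4\big(|a/\sqrt{R(u)}|+\beta|\xi|\big)$. Therefore
$$
\mathsf E|a^+|^p\le C\Sigma^{4p}\big(|a|^{p-1/2}+\beta^p\big).\tag{5}
$$
Young's inequality gives $\limsup_t\mathbb E|a_t|^p\le C$. This proves the lemma for $\delta=0$.

It also shows that $\mathbb E|s_t|^2$ is bounded, so $\mathbb E|z_t|^2=O(t^2)$. Since
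$$
\mathsf Eh_i^+\le(1-\beta+\beta^2)h_i+C(\Sigma^2+|g|^2),
$$
we get $\mathbb Eh_{t,i}=O(t^2)$ and $\mathbb E\log(1+h_{t,i})=o(t)$.

**Step 2: uniformity for $\delta>0$.** Let $\omega=h_i/(1+h_i)$. The increment of $\log(1+h_i)$ is at least $\psi(u_i)$, where $\psi=\log(1-\omega+\omega R)$. This function is 1-Lipschitz, and
$$
\psi(w)+\psi(-w)\ge\log\big(1+\omega(1-\omega)w^2\big),\qquad \omega(1-\omega)\ge c\sigma_i^2 .
$$
Hence $\mathsf E\psi(u_i)\ge c(1\wedge\sigma_i^2a_i^2)-C\beta$. The growth bound of Step 1 now gives $\langle1\wedge|\sigma a|^2\rangle\le C\beta$.

Expanding the loss gives
$$
\ell(z^+)-\ell(z)\le-\rho\sum_ia_i^2/\bar R_i+C\big(|\sigma a|^2+\beta^2|\xi|^2\big).
$$
By Jensen's inequality, $\mathsf E[a_i^2/\bar R_i]\ge c(1\wedge a_i^2)$. So for every $K\ge1$,
$$
\langle1\wedge|a|^2\rangle\le C\langle|\sigma a|^2\rangle+C\beta^2\le CK^2\beta+CK^{-2}\langle|a|^4\rangle .
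$$
For $p\ge3$, inequality (5) gives $\langle|a|^p\rangle\le C\langle1\wedge|a|^2\rangle+C\beta^2$. Use this with $p=4$ and take $K$ large. We obtain $\langle1\wedge|a|^2\rangle\le C\beta$, and all the claimed moments follow. ∎

To bound $h$ from above, we use a version of the loss that ignores coordinates with a moderate gradient.

**Lemma B.2.** *There is $\kappa$, depending only on $Q$, with the following property. For every $M>0$ there is a convex $U\ge0$ that has at each $z$ a subgradient $(\omega_ig_i)_i$, where $0\le\omega_i\le2$, $\omega_i=0$ if $|g_i|<2M$, and $\omega_i\ge\frac12$ if $|g_i|\ge\kappa M$.*

*Proof.* For an index set $J$, let $E_J=\frac12g_J^\top Q_{JJ}^{-1}g_J$, which is comparable to $|g_J|^2$. The function $\ell-E_J$ is the minimum of $\ell$ over the coordinates in $J$, so it is convex and nonnegative. Its $j$th partial derivative is $g_j-Q_{jJ}Q_{JJ}^{-1}g_J$, which vanishes for $j\in J$. Set
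$$
U=\max_J\big(\ell-E_J+M^2K^{2|J|}\big).
$$
Let $J$ attain the maximum, and let $k=|J|$. Comparison with $\emptyset$ gives $|g_J|\le CMK^k$. For $j\notin J$, comparison with $J\cup\{j\}$ gives $E_{J\cup\{j\}}\ge M^2K^{2k}(K^2-1)$. For a large constant $K$, this forces $|g_j|\ge cMK^{k+1}$. The gradient of $\ell-E_J$ is then the required subgradient, with $\kappa=2CK^d$. ∎

**Lemma B.3.** *For all large $K$, we have $\langle1_{\{y_i\ge2K\}}\rangle\le C/K$.*

*Proof.* Let $e=|g^+-\tilde g|+|\tilde g-g|$. Both $e$ and $|s|$ are at most $C\Sigma^4(|a|+\beta|\xi|)$. Convexity gives
$$
U(z)-U(z^+)\ge\sum_j\omega_j^+g_j^+s_j .
$$
If $e\le M$, every term is nonnegative. If also $|g_i|\ge(\kappa+2)M$, the $i$th term is at least $\rho a_i^2/(8\bar R_i)$. If $e>M$, the sum is at least $-2e^2|s|/M$, because $\tilde g_js_j\ge0$.

Moreover, $a_i^21_{\{e>M\}}\le a_i^2e/M$. Lemma B.1 therefore gives, after renaming $M$,
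$$
\langle a_i^2\bar R_i^{-1}1_{\{|g_i|\ge M\}}\rangle\le C\beta/M .
$$
Since $\langle a_i^4\bar R_i\rangle\le C\beta$, Cauchy–Schwarz gives $\langle|a_i|^31_{\{|g_i|\ge M\}}\rangle\le C\beta/\sqrt M$. On $\{|g_i|<M,\ y_i\ge K\}$ we have $|a_i|\le Me^{-K/2}$. Taking $M=K^2$ yields
$$
\langle|a_i|^31_{\{y_i\ge K\}}\rangle\le C\beta/K .
$$

Let $\phi$ vanish on $(-\infty,K]$, have $\phi''=1/K$ on $[K,2K]$, and have $\phi'=1$ beyond $2K$. For $e^K>\delta$, the cap does not affect $\phi(y_i^+)$. By (4),
$$
\phi(y_i^+)-\phi(y_i)\le\phi'(y_i)\big(u_i+|u_i|^3/3\big)+u_i^2/(2K).
$$
Use $|u_i|^3\le4\beta^3+4|u_i+\beta|^3$ and $4\beta^3\le\beta$. Averaging gives
$$
\tfrac23\beta\,\langle\phi'(y_i)\rangle\le C\beta e^{-K}+C\langle|a_i|^31_{\{y_i\ge K\}}\rangle+C\beta/K\le C\beta/K .\qquad∎
$$

Lemmas B.1 and B.3 give tightness of $h$, $1/h$ and $a$, and hence of $g=a\sqrt h$ and $m$. The update is continuous in the state, so limit points of the averaged laws are stationary. This proves Theorem 3.1. For $\delta>0$, it also proves the uniform tightness in Theorem 3.3.

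## C Proof of Theorem 3.3

Assume (2). Let $\pi_\beta$ be long-run laws whose $h$-marginals converge to $\pi_0$. From now on $\mathbb E$ refers to the stationary chain, and we use the coordinates $h$ and $y$ interchangeably. Lemma B.1 gives $\mathbb E|a|^p\le C\beta$ for $p\ge2$.

We have $|y^+-y|\le|u|$. Stationarity, applied to truncations of $y$, gives $\mathbb E(y^+-y)=0$. By (4), the nonnegative contribution $y^+-y-\log R(u)$ of the cap therefore has mean $O(\beta)$. Thus
$$
\mathbb E|y^+-y-a\xi|\le C\beta,\qquad\mathbb E|y^+-y|^2\le C\beta .\tag{6}
$$

Put $x=Q^{1/2}z$ and $v=|x|^2$, and define the symmetric matrices
$$
B(y)=Q^{1/2}\operatorname{diag}(e^{-y})Q^{1/2},\qquad T=I-\rho B,\qquad W=\rho B-2I .
$$
The top eigenvalue of $B$ is $\lambda$, and $x^+=T(y^+)x+O(\beta|\xi|)$. Derivatives in $y$ are taken at fixed $x$.

Our test functions have compact support in $y$. Since $\log\delta\le y\le y^++\log2$, only a bounded set of $y$ contributes to their increments. On such a set, $|a|^2$ and $v$ are comparable.

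**Lemma C.1.** *Write $[X]=\limsup_{\beta\to0}\beta^{-1}\mathbb EX$. For bounded $\mathcal K$ and $0<\eta\le1$:*

*(a) $[\,|Wx|^21_{\{v\le\eta,\,y\in\mathcal K\}}]\le C\eta$;*

*(b) $[\,v1_{\{v\le\eta,\,y\in\mathcal K\}}]\to0$ as $\eta\to0$.*

*Proof.* Let $\chi\ge0$ be a smooth cutoff equal to one within distance one of $\mathcal K$.

(a) Put $p_n=|T^nx|^2+\eta$ and $F=\chi p_1/p_0$. The function $F$ and its first two $y$-derivatives are bounded uniformly in $x$ and $\eta$. By (6), $\mathbb E[F(x,y^+)-F(x,y)]=O(\beta)$ uniformly in $\eta$. Since $|\nabla_xF|\le C_\eta|x|$, replacing $x^+$ by $T(y^+)x$ changes $\mathbb EF(x^+,y^+)$ by $o(\beta)$. Stationarity therefore gives
$$
\big[F(T(y^+)x,y^+)-F(x,y^+)\big]\le C .
$$
By Cauchy–Schwarz, $|Tx|^4\le|x|^2|T^2x|^2$. Hence
$$
p_0p_2-p_1^2\ge\eta|(T^2-I)x|^2=\eta|\rho BWx|^2 .
$$
The bracketed increment is thus nonnegative. On $\{v\le\eta,\,y\in\mathcal K\}$, it is at least $c|W(y)x|^2/\eta-C|y^+-y|^2$. Now use (6).

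(b) For $0<r<1$, let $\psi(t)=\sqrt{t^2+r^2}$ and $F=\chi\operatorname{tr}\psi(W)$. In an eigenbasis of $W$ with eigenvalues $w_k$, the second derivative of $\operatorname{tr}\psi$ in a symmetric direction $E$ is
$$
\sum_{k,l}\frac{\psi'(w_k)-\psi'(w_l)}{w_k-w_l}E_{kl}^2\ge\frac cr\|\Pi E\Pi\|_F^2 .
$$
Here $\Pi$ projects onto the eigenvalues in $[-r,r]$. Consequently $|\nabla F|\le C$ and $\nabla^2F\succeq-CI$, uniformly in $r$. On $\mathcal K$ we also have $\partial_i^2F\ge c|\Pi Q^{1/2}e_i|^4/r-C$.

Suppose $|Wx|\le c_0r|x|$, where $c_0$ is a small constant. Then $|x-\Pi x|\le c_0|x|$. Choose $i$ with $|g_i|=|x^\top Q^{1/2}e_i|\ge c|x|$; for this $i$, $|\Pi Q^{1/2}e_i|\ge c/2$. If also $y\in\mathcal K$ and $v$ is small in terms of $r$, Taylor's theorem gives
$$
\mathsf EF(y+a\xi)-F(y)\ge cv/r-C|a|^2 .
$$
At every other state, the left side is at least $-C|a|^2$. By (6) and stationarity, these states contribute at most $Cr$ to (b). By (a), the states with $|Wx|>c_0r|x|$ contribute at most $C\eta/r^2$. Let $\eta\to0$ and then $r\to0$. ∎

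**Lemma C.2.** $\pi_0(\rho\lambda>2)=0$.

*Proof.* Fix $\kappa\in(0,1)$ and let $Y=|(\rho A-(2+\kappa)I)_+\,a|$. The positive part of a symmetric matrix is Lipschitz in the Frobenius norm. By (3),
$$
a^+=(I-\rho A^+)a+O\big(|a||y^+-y|+\beta|\xi|\big).
$$
Hence $Y^+\ge(1+\kappa)Y-C(|a||y^+-y|+\beta|\xi|)$, and stationarity gives $\mathbb EY\le C_\kappa\beta$.

Lemma C.1(b), tightness and $\mathbb E|a|^2\le C\beta$ imply that $|a|^2/\beta\to0$ in probability. So over any fixed number $n$ of steps, (3) gives
$$
a_{t+1}=(I-\rho A_0)a_t-\tfrac{\rho\beta}NA_0^2\xi_t+o_P(\beta).
$$
On the event $E=\{\rho\lambda(h_0)>2+2\kappa\}$, let $e$ be a top unit eigenvector of $A_0$. Up to $o_P(1)$, the variable $e^\top a_n/\beta$ is conditionally Gaussian given the state at time zero, with standard deviation at least $c(1+\kappa)^{n}$. Also $Y_n\ge\kappa|e^\top a_n|-o_P(\beta)$. For every $M$, it follows that
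$$
\limsup_{\beta\to0}\mathbb P(E)\le CM(1+\kappa)^{-n}+C_\kappa/M .
$$
Let $n\to\infty$ and then $M\to\infty$. Since $E$ is defined by an open condition and $\kappa$ is arbitrary, the lemma follows. ∎

Pass to a subsequence along which $\beta^{-1}\pi_\beta$ converges vaguely on $\{x\ne0\}$ to a measure $\mu$. It records the steps spent in spikes and satisfies $\int|a|^2d\mu<\infty$. Define
$$
y'=y+\log R(a\xi),\qquad LF(x,y)=\mathsf EF(T(y')x,y')-F(x,y),\qquad\mathcal D=(h^*-h)\cdot\nabla_h .
$$
Let $\Omega=(\log\delta,\infty)^d$. Call $F\in C^1$ *admissible* if it vanishes for $y$ outside a compact subset of $\Omega$, the function $f=F(0,\cdot)$ is $C^2$, and $|\nabla(F-f)|\le C|x|$.

**Lemma C.3.** *Every admissible $F$ satisfies*
$$
\int LF\,d\mu=-\int\mathcal Df\,d\pi_0 .\tag{7}
$$

*Proof.* If the cap acts, then $F$ vanishes at the new state both with and without it. We may therefore ignore it. Replace the explicit $\beta$ in (3) by $\beta'\in[0,\beta]$, keeping $(x,y)$ fixed. The derivative of $F(x^+,y^+)$ in $\beta'$ is $\nabla_yf(y)\cdot(\zeta-1)$, up to an error bounded by $|a|+|a|^2+\beta$ times a polynomial in the norm of the noise. Since $\nabla_yf\cdot\mathsf E(\zeta-1)=\mathcal Df$,
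$$
\mathsf EF(x^+,y^+)-F=LF+\beta\mathcal Df+O\big(\beta(|a|+|a|^2+\beta)\big).
$$
Integrate against $\beta^{-1}\pi_\beta$. The left side gives zero, and the error gives $O(\sqrt\beta)$. The function $LF$ is continuous, is $O(v)$, and has bounded support in $y$. Lemma C.1(b) and the fourth-moment bound justify the passage to the limit. ∎

The next estimate controls small spikes. It uses the growth rate $q=|Tx|^2/v-1$ in place of an eigenvalue, which is why multiplicities cause no difficulty.

**Lemma C.4.** *For compact $\mathcal K\subset\Omega$, we have $\int_{y\in\mathcal K}(v^{2/3}+v^{1/3}|q|)\,d\mu<\infty$.*

*Proof.* Let $\varepsilon\le\frac16$, $\varrho=\varepsilon v^{1/3}$ and $w=v/(v+\eta)$. Put
$$
\Phi(q,\varrho)=q+\sqrt{(q+\varrho)^2+\varrho^2},\qquad\Psi(q,v)=w\,\Phi(q,\varrho),\qquad F=\chi\Psi .
$$
Here $\chi$ is the square of a smooth cutoff in $\Omega$ that equals one on $\mathcal K$. Setting $F=0$ at $x=0$ makes $F$ admissible, with $f=0$. All constants below are independent of $\eta$, and those in Steps 1 and 2 are also independent of $\varepsilon$.

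For any fixed $v_0\in(0,1]$, we have $|LF|\le C_{v_0}|a|^2$ on $\{v>v_0\}$. Assume $v\le v_0$, and put $q'=q(x,y')$. Cauchy–Schwarz gives $q(T(y')x,y')\ge q'$ whenever $T(y')x\neq0$. Since $0\le\partial_q\Phi\le2$, we have $LF\ge S_1+S_2$, where
$$
S_1=\mathsf E\,\chi(y')\big[\Psi(q',v(1+q'))-\Psi(q',v)\big],\qquad S_2=\mathsf E\,\chi(y')\Psi(q',v)-\chi(y)\Psi(q,v).
$$

**Step 1: the mean update.** We have
$$
v\partial_v\Psi=w\big[\tfrac13\varrho\,\partial_\varrho\Phi+(1-w)\Phi\big].
$$
This is at least $w\varrho/3$ for $q\ge0$, at most $-cw\varrho$ for $q\le-3\varrho$, and $O(w\varrho)$ for $|q|\le6\varrho$. Integrate from $v$ to $v(1+q')$, noting that $-1\le q'\le C$. The bracket in $S_1$ is at least
$$
cw\varrho(\varrho+|q'|)-Cw\varrho^21_{\{|q'|\le3\varrho\}} .
$$
Now $|q'-q|\le C|y'-y|$, and $\chi(y')$ lies between $\chi(y)/2$ and $2\chi(y)$ up to an error $C|y'-y|^2$. Splitting according to whether $|q'-q|\le\varrho/2$, we obtain
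$$
S_1\ge\chi w\big[c\varrho(\varrho+|q|)-C_1\varrho^21_{\{|q|\le4\varrho\}}\big]-Cv .
$$

**Step 2: the precision update.** The function $\Phi$ is convex in $q$, and $\partial_q^2\Phi\ge c/\varrho$ for $|q|\le5\varrho$. By (4), $|\mathsf E(y'-y)|+\mathsf E|y'-y|^2\le Cv$. Hence
$$
S_2\ge c\chi w\varrho^{-1}\,\mathsf E\big[(q'-q)^2\wedge\varrho^2\big]1_{\{|q|\le4\varrho\}}-Cv .
$$
From $vq=-2\rho|a|^2+\rho^2a^\top Aa$ we compute
$$
|\partial_iq|\le C|a_i|/\sqrt v,\qquad\sum_i\partial_iq=-2q-2\rho|a|^2/v .
$$
When $|q|$ is small, some $i$ therefore has $|\partial_iq|\ge c$, and then $|a_i|\ge c\sqrt v$.

We have $q'-q=\sum_ia_i\xi_i\partial_iq+O(v|\xi|^2)$. Restrict to $|\xi|\le1$, and take $v_0$ small in terms of $\varepsilon$. The expectation above is then at least $cv=c\varepsilon^{-3}\varrho^3$. So
$$
S_2\ge c_2\varepsilon^{-3}\chi w\varrho^21_{\{|q|\le4\varrho\}}-Cv .
$$

**Step 3: conclusion.** Choose $\varepsilon$ with $c_2\varepsilon^{-3}\ge C_1$. Then
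$$
LF\ge c\chi w\varrho(\varrho+|q|)1_{\{v\le v_0\}}-C|a|^2 .
$$
By (7), $\int LF\,d\mu=0$. Let $\eta\to0$ and use monotone convergence. ∎

**Lemma C.5.** *(a) For every smooth $\psi(h)$, we have $\pi_0(\psi=0,\ \mathcal D\psi\ne0)=0$.*

*(b) If $f\ge0$ is $C^2$ with compact support in $\{\rho\lambda<2\}$, then $\int\mathcal Df\,d\pi_0\le0$.*

*Proof.* For $F=f(y)\,\eta/(v+\eta)$,
$$
LF=\frac{\eta}{v+\eta}\mathsf E[f(y')-f(y)]-\mathsf E\frac{f(y')\,\eta vq'}{(v+\eta)(v(1+q')+\eta)} .
$$
The first term is at most $C\|f\|_{C^2}(v\wedge\eta)$ in absolute value. In (b), we have $q'\le0$ wherever $f(y')>0$. Letting $\eta\to0$ in (7) proves (b).

For (a), let $\chi\ge0$ be a cutoff in $\Omega$ on whose support $\mathcal D\psi$ has one strict sign. Take $f=\chi r\arctan(\psi/r)$ and $\eta=r^3$. On a compact neighborhood of $\operatorname{supp}\chi$ in $\Omega$,
$$
|LF|\le C\Big[\frac{v\wedge r^3}r+r\Big(1\wedge\frac v{r^3}\Big)(|q|+\sqrt v)\Big]\le C\big(v^{2/3}+v^{1/3}|q|+v\big).
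$$
Outside this neighborhood, Chebyshev's inequality gives $|LF|\le Cr|a|^2$. By Lemma C.4 and dominated convergence, $\int LF\,d\mu\to0$ as $r\to0$.

Meanwhile, $\mathcal Df\to\chi\,\mathcal D\psi\,1_{\{\psi=0\}}$ boundedly, so this limit has integral zero by (7). By Lemma C.2 and (2), $\pi_0$ is carried by $\Omega$. Countably many such cutoffs prove (a). ∎

*Proof of Theorem 3.3.* The first claim of part 1 is Lemma C.2. For $l\notin\Lambda$, the polynomial $p(h)=\det(l\operatorname{diag}(h)-Q)$ does not vanish at $h^*$. If $\mathcal D^kp(h)=0$ for all $k\ge0$, then $p$ vanishes along the orbit $h^*+e^{-t}(h-h^*)$ by analyticity, and hence at $h^*$. Therefore
$$
\{\lambda=l\}\subset\{p=0\}\subset\bigcup_{k\ge0}\{\mathcal D^kp=0,\ \mathcal D^{k+1}p\ne0\}.
$$
This set is null by Lemma C.5(a), which proves part 1.

If $\rho>\rho_c$, then $h^*$ lies outside the closed set $\{\rho\lambda\le2\}$. Every point other than $h^*$ has mass zero, by Lemma C.5(a) with an affine $\psi$. Together with part 1, this proves part 3.

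If $\rho<\rho_c$, then $2/\rho\notin\Lambda$. So $\pi_0$ is carried by the open convex set $\{\rho\lambda<2\}$, which contains $h^*$. Add an affine function to $|h|^2-\log\det(\operatorname{diag}(h)-\rho Q/2)$ so that the result $J$ has minimum zero at $h^*$. The function $J$ is strictly convex, has compact sublevel sets, and satisfies $\mathcal DJ\le-J$. For $f=(k-J)_+^3$, we get $\mathcal Df\ge3(k-J)_+^2J$. Lemma C.5(b) gives $\pi_0(0<J<k)=0$ for every $k$, which proves part 2. ∎

## D Proof of Theorem 3.4

Put $\gamma=-G$. Changing $\chi$ away from the edge does not affect the claim. We may thus assume that $\operatorname{supp}\chi$ lies in an open set $O$ with compact closure in $\Omega$, near which the following hold:

- the top eigenvalue of $B$ is simple, $|\gamma|\le\frac12$ and $\mathcal D\gamma>0$;
- the other eigenvalues of $T$ have modulus less than $\min(1,1+\gamma)$.

Let $\tilde\chi=\chi/\mathcal D\gamma$ and $dM=\chi\,d\pi_0$. By Theorem 3.3, $G>0$ almost everywhere.

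**Step 1: a harmonic function.** Define
$$
H(\gamma,V)=\int_0^\infty\mathcal E\,dt,\qquad\mathcal E=\exp\Big(-\frac{V^2t^3+3V\gamma t^2+3\gamma^2t}9\Big).
$$
This function is positive and smooth away from the origin, and $H(k\gamma,k^3V)=k^{-2}H(\gamma,V)$ for $k>0$. Direct differentiation gives $(\gamma\partial_V+\partial_\gamma^2)\mathcal E=-\frac13\partial_t(t^2\mathcal E)$. Hence, for $V>0$,
$$
\gamma\partial_VH+\partial_\gamma^2H=0,\qquad|\partial_\gamma^j\partial_V^kH|\le C(|\gamma|+V^{1/3})^{-2-j-3k}.\tag{8}
$$

**Step 2: testing the limit equation.** Put $\phi(t)=H(t,1)$ and $\mathcal I(r)=\int\phi'(-G/r)\,dM$. We claim that
$$
-Cr\log(1/r)\le\mathcal I(r)\le o(r)\qquad(r\to0).\tag{9}
$$

On $O$, let $e$ be a top unit eigenvector of $B$, and put $v_1=(e^\top x)^2$ and $v_\perp=v-v_1$. Since $v_\perp\le C|Wx|^2$, Lemma C.1(a) gives
$$
\int_{y\in O}v_\perp1_{\{v\le\eta\}}\,d\mu\le C\eta\qquad(0<\eta\le1).\tag{10}
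$$
Let $n=\sigma\,(Q^{1/2}e)$. Then $\partial_i\gamma=-\rho n_i^2$, and so
$$
\sum_ia_i^2(\partial_i\gamma)^2=4V+O(\sqrt{vv_\perp}),\qquad\text{where } V=\tfrac14\rho^2v_1\sum_in_i^6 .
$$

Put $\varrho=(v+r^3)^{1/3}$ and $\alpha=v_\perp/\varrho^3$. Let $\vartheta$ be smooth and nonincreasing, equal to one on $[0,\frac14]$ and to zero on $[\frac12,\infty)$. The function
$$
F=\tilde\chi\,\vartheta(\alpha)\,H(\gamma,V+r^3)
$$
is admissible, and $0\le F\le Cr^{-2}$. On its support, $V+r^3$ is comparable to $\varrho^3$. The states with $y\notin O$ or $v>1$ contribute between $-C$ and $Cr^{-2}$ to $\int LF\,d\mu$. It remains to consider $y\in O$ and $v\le1$.

The map $x\mapsto Tx$ multiplies $v_1$ by $(1+\gamma)^2$ and does not increase $\alpha$. Therefore $F(T(y')x,y')=\mathcal G(y')+\mathcal R$, where, at fixed $x$,
$$
\mathcal G=\tilde\chi\,\vartheta(\alpha)\,H\big(\gamma,(1+\gamma)^2V+r^3\big),\qquad0\le\mathcal R\le Cr^{-2}\big(\alpha(x,y)+|y'-y|^2\big).
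$$
Summing (10) over dyadic ranges of $v$ gives $\int\mathsf E\mathcal R\,d\mu\le Cr^{-2}\log(1/r)$.

The $y$-derivatives of $V$ are $O(v)$, and those of $\alpha$ are $O(1)$. By (8), $|\nabla^k\mathcal G|\le C\varrho^{-2-k}$ for $k\le4$. Use (4) to replace $y'$ by $y+a\xi$, and expand to fourth order. Odd moments vanish, so
$$
\mathsf E\mathcal G(y')=\mathcal G(y)+\tfrac12\sum_ia_i^2\partial_i^2\mathcal G(y)+O(v\varrho^{-3}).
$$
With derivatives of $H$ evaluated at $(\gamma,V+r^3)$, the bounds in (8) also give
$$
\mathcal G(y)-F=2\tilde\chi\vartheta\,\gamma V\partial_VH+O(v\varrho^{-3}),\qquad\partial_i^2\mathcal G=\tilde\chi\vartheta\,(\partial_i\gamma)^2\partial_\gamma^2H+O(\varrho^{-3}).
$$
The leading terms sum to $2\tilde\chi\vartheta V(\gamma\partial_VH+\partial_\gamma^2H)=0$. Thus
$$
|\mathsf E\mathcal G(y')-F|\le C\big(v\varrho^{-3}+\sqrt{vv_\perp}\,\varrho^{-4}\big).
$$

Since $r^2v\varrho^{-3}\le v^{2/3}$, Lemma C.4 and dominated convergence give $\int v\varrho^{-3}d\mu=o(r^{-2})$. Dyadic summation of (10) gives $\int v_\perp\varrho^{-5}d\mu\le Cr^{-2}$. By Cauchy–Schwarz, the whole error integrates to $o(r^{-2})$. We have shown that
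$$
-o(r^{-2})\le\int LF\,d\mu\le Cr^{-2}\log(1/r).
$$
Finally, $f=\tilde\chi r^{-2}\phi(\gamma/r)$, and $\phi$ vanishes at infinity. So $\int\mathcal Df\,d\pi_0=r^{-3}\mathcal I(r)+o(r^{-2})$. Equation (7) proves (9).

**Step 3: the exponent.** Let $\Theta(s)=\int_0^\infty t^{s-1}\phi'(-t)\,dt$ for $0<\operatorname{Re}s<3$. A change of variables gives $\phi(-t)=t\int_{-1}^\infty e^{-t^3(1+k^3)/9}dk$. For $1<s<3$, integration by parts yields
$$
\Theta(s)=\frac{s-1}3\,9^{s/3}\,\Gamma\Big(\frac s3\Big)\int_{-1}^\infty(1+k^3)^{-s/3}dk .
$$
The integrals over $(-1,0)$ and $(0,\infty)$ are beta integrals. The reflection formula then gives
$$
\Theta(s)=\frac{\Gamma(1/3)}{\sqrt3\,\pi}\,9^{s/3}\,\Gamma\Big(\frac s3\Big)\Gamma\Big(1-\frac s3\Big)\Gamma\Big(\frac{s+2}3\Big)\sin\frac{\pi(2s-1)}6 .
$$
In the strip $|\operatorname{Re}s|<1$, the only pole is at $0$ and the only zero is at $\frac12$. Both are simple.

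Let $Z(s)=\int G^{-s}dM$. For $-1<\operatorname{Re}s<0$, the continuation of $\Theta$ equals $\int_0^\infty t^{s-1}(\phi'(-t)-\phi'(0))\,dt$. Fubini's theorem gives
$$
\Theta(s)Z(s)=\int_0^1\frac{\mathcal I(r)}{r^{s+1}}dr+\frac{\mathcal I(\infty)}s+\int_1^\infty\frac{\mathcal I(r)-\mathcal I(\infty)}{r^{s+1}}dr .\tag{11}
$$
By (9), the right side is meromorphic for $|\operatorname{Re}s|<1$, with at most a simple pole at $0$. So $Z$ continues to $\operatorname{Re}s<1$, with at most a simple pole at $\frac12$.

We use two classical facts about the Laplace–Stieltjes transform of a nondecreasing function $\mathcal A$ (Widder, 1941):

- *Landau's theorem.* A finite abscissa of convergence is a singularity of the transform.
- *The Wiener–Ikehara theorem.* If the transform converges for $\operatorname{Re}p>1$, and its difference from $c/(p-1)$ extends continuously to $\operatorname{Re}p\ge1$, then $e^{-t}\mathcal A(t)\to c$.

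Apply them to $\mathcal A(t)=\int G^{-3/2}1_{\{G\ge e^{-t}\}}dM$, whose transform is $Z(\frac32-p)$. Integration by parts gives
$$
M(G\le\varepsilon)=(2c+o(1))\sqrt\varepsilon,
$$
where $-c$ is the residue of $Z$ at $\frac12$. This proves the first claim, with $C_\chi=2c$.

**Step 4: positivity.** Suppose the top eigenvalue is simple on the edge. Pick $\bar h\in\operatorname{supp}\pi_0$ with $G(\bar h)>0$. The function
$$
\lambda(h)=\max_{w\ne0}\frac{w^\top Qw}{\sum_ih_iw_i^2}
$$
is convex. So the segment from any $h$ with $G(h)>0$ to $h^*$ crosses the edge once, at a regular point $p(h)$. The flow of $\mathcal D$ reaches this point at a time $t(h)$, and both $p$ and $t$ are smooth. Choose $\chi$ equal to one near $p(\bar h)$.

Apply Lemma C.5(b) to $f=k(p(h))\,l(t(h))$. Here $k\ge0$ is a narrow bump at $p(\bar h)$. The function $l$ rises from zero to one on $[\varepsilon/2,\varepsilon]$ with slope at most $3/\varepsilon$. It returns to zero on a fixed small interval around $t(\bar h)$, with $l'(t(\bar h))<0$.

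Since $\mathcal Df=-kl'$ and $\bar h\in\operatorname{supp}\pi_0$, we obtain $\int k\,1_{\{t\le\varepsilon\}}d\pi_0\ge c\varepsilon$. On the support of this integrand, $G\le Ct$. Hence $M(G\le\varepsilon)\ge c\varepsilon$ for small $\varepsilon$, and so
$$
\int G^{-s}dM\ge\frac{c}{1-s}\qquad\text{for }s<1\text{ close to }1 .
$$

If $C_\chi=0$, then $Z$ has no pole at $\frac12$, and its integral converges for all $s<1$ by Landau's theorem. Since $\Theta(1)>0$, equation (11) and the upper bound in (9) give $\limsup_{s\uparrow1}(1-s)Z(s)\le0$. This contradicts the last display. Therefore $C_\chi>0$. ∎
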